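# HIGH-ACCURACY PARALLEL DIFFUSION SAMPLING: SUBLINEAR QUERIES AND ACCURACY-FREE DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

High-accuracy diffusion samplers pay a power of $\log(1/\varepsilon)$ in latency as well as in total work. We show that accuracy can be paid for with parallel width alone. Let $\pi$ be a zero-mean law on $\mathbb R^n$ with a known second-moment bound, accessed through its exact Gaussian posterior mean. For every $e^{-n}\le\varepsilon\le1/2$, we sample the smoothed law to total-variation error $\varepsilon$ in $\widetilde O(\sqrt n)$ expected rounds, using $\widetilde O(\sqrt{n\log(1/\varepsilon)})$ expected queries. The hidden factors do not depend on $\varepsilon$. The previous bounds were $\widetilde O(\sqrt n\log(1/\varepsilon))$ rounds (Anonymous, 2027) and, by a different algorithm, $\widetilde O(\sqrt n\log^6(1/\varepsilon))$ queries (Chen et al., 2026b). Our sampler needs only polylogarithmically many bits of oracle precision per query on average. When those bits are charged, we prove that the exponent $1/2$ on $\log(1/\varepsilon)$ cannot be lowered.

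## 1 INTRODUCTION

A diffusion model generates a sample by calling a denoiser many times. The total number of calls measures its work, and the number that must wait for one another measures its latency. Recent results reduce both to the square root of the dimension. This paper concerns their dependence on accuracy.

Let $x_\star\sim\pi$ have mean zero in $\mathbb R^n$, with a known bound $\mathbb E|x_\star|^2\le M_2^2$. The target is $\pi_\delta=\pi*\mathcal N(0,\delta I_n)$, and a query returns

$$f(t,y)=\mathbb E[x_\star\mid tx_\star+\sqrt t\,G=y],\qquad G\sim\mathcal N(0,I_n).$$

A round is a batch of queries chosen before any of them is answered. We write $\mathsf Q$ for the number of queries and $\mathsf D$ for the number of rounds. Throughout, $\widetilde O$ hides only powers of logarithms of $n$ and $M_2^2/\delta$. In informal comparisons we put $\lambda=\log(1/\varepsilon)$ and assume $\lambda\le n$.

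In this model, Anonymous (2027) obtains $\widetilde O(n\lambda^2)$ expected queries and $\widetilde O(\sqrt n\,\lambda)$ expected rounds. Chen et al. (2026b) give a sequential sampler with $\widetilde O(\sqrt n\,\lambda^6)$ queries, a bound that stops being sublinear at $\lambda\approx n^{1/12}$. We obtain $\widetilde O(\sqrt{n\lambda})$ queries and $\widetilde O(\sqrt n)$ rounds in one execution. The work is therefore sublinear up to $\lambda\approx n$, and the depth does not grow in that range.

**The three ingredients.** The sampler follows the probability flow, with tiny Gaussian kicks inserted at every dyadic time scale.

**I. Kicks by random rounding.** Each kick is realized by rounding to a random lattice. Rounding is locally constant, so a rough input usually determines the output exactly. When it does not, the sampler subdivides the step. Numerical error then affects the running time and contributes no bias.

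**II. A one-probe certificate.** Before trusting a step, the sampler must exclude an unstable direction with confidence $1-\varepsilon$. A random probe misses such a direction far too often. However, the thin shell of the Gaussian noise predicts the trace of the posterior covariance. Comparing a single probe with this prediction certifies a step of length about $1/\sqrt{n\lambda}$.

**III. Exact parallel sweeps.** The flow is usually analytic over the longer time $1/\sqrt n$. On such a stretch, a fixed-point iteration recovers about $\sqrt\lambda$ consecutive rounded states exactly. Their certificates are then checked at the same time.

Section 2 gives the algorithm and deduces the main theorem from two propositions. Section 3 discusses earlier work. The remaining proofs follow the references.

## 2 ALGORITHM AND PROOF OF THE MAIN THEOREM

For a universal integer $N_0$, set

$$B=\log(e+M_2^2/\delta),\qquad N=n+\lceil2\log(B/\varepsilon)\rceil+N_0,\qquad \ell=\log N,$$
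$$L=\log(B/\varepsilon)+\ell^2,\qquad J=B+\ell,\qquad m=\lceil\sqrt L/\ell\rceil .$$

**Theorem 2.1 (Main theorem).** *Let $n\ge1$, $\delta>0$ and $0<\varepsilon\le1/2$. Let $\pi$ have mean zero and second moment at most a known $M_2^2$. With exact access to $f$, there is a sampler whose output satisfies*

$$d_{\rm TV}(\mathrm{Law}(X_{\rm out}),\pi_\delta)\le\varepsilon .$$

*Every round contains at most $m$ queries, and*

$$\mathbb E[\mathsf D]=O(\sqrt N\,\ell^4J),\qquad \mathbb E[\mathsf Q]=O(\sqrt{NL}\,\ell^3J).$$

*In particular, if $\varepsilon\ge e^{-n}$, these are $\widetilde O(\sqrt n)$ and $\widetilde O(\sqrt{n\log(1/\varepsilon)})$.*

The second theorem charges for precision. Rescale so that $\delta=1$. A *metered oracle* is a fixed measurable map that takes $(t,y)$ and an integer $b\ge1$, and returns a vector within $2^{-b}(1+|y|)$ of $f(t,y)$. Let $\mathsf B$ be the sum of $b$ over all queries.

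**Theorem 2.2 (Precision and a lower bound).**

*(a) Theorem 2.1 holds for every metered oracle, with $\mathbb E[\mathsf B]=O(\sqrt{NL}\,\ell^3J(\ell^3+J))$.*

*(b) Let $n$ be sufficiently large, $M_2=40\sqrt n$ and $e^{-n}\le\varepsilon\le1/10$. Suppose a sampler has error at most $\varepsilon$ for every admissible $\pi$ and every metered oracle. Then on some input*

$$\mathbb E[\mathsf B]\ge\frac{\log(1/\varepsilon)-8}{16\log n}.$$

Taking $\varepsilon=e^{-n}$ in (b) excludes every bound $\widetilde O(n^a\log^b(1/\varepsilon))$ on $\mathbb E[\mathsf B]$ with $a+b<1$.

For the upper bounds we rescale to $\delta=1$ and append zero coordinates to $x_\star$ until its dimension is $N$. The extra output coordinates are discarded. **From now on $n=N$**, so $n$ is large, $\ell=\log n$ and $\ell^2\le L\le n$.

### 2.1 FROM AN IDEAL CHAIN TO THE PARALLEL ALGORITHM

**The ideal chain.** Let $P_r=\mathrm{Law}(rx_\star+G)$ and $F(r,u)=f(r^2,ru)$. The flow $du/dr=F(r,u)$ carries $P_r$ to $P_{r'}$. A *kick* maps $u$ to $\mathcal N(\beta u,(1-\beta^2)I)$, and carries $P_r$ to $P_{\beta r}$.

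We arrange these operations in binary trees of *cells*. A cell of depth $j$ advances $\log r$ by $h_j\approx2^{-j}h_0$. A leaf, at depth $j_{\max}$, applies the exact flow. Any other cell $I$ runs its two children, which overshoot its end time slightly, and then applies a kick

$$u\mapsto\mathcal Q_I(\beta_ju),\qquad \beta_j=\sqrt{1-\sigma_j^2}.$$

Here $\mathcal Q_I$ is an independent random rounding map with $\mathcal Q_I(u)\sim\mathcal N(u,\sigma_j^2I)$ for each fixed $u$. Appendix C specifies these maps and all parameters.

Start from a sample of $P_{r_0}$ and run $Tm$ cells of depth zero, where $T=O(\sqrt n\,\ell^2J)$. This defines the *ideal entry* $a_I$ of every cell. It has exactly the law $P_r$ at the cell's entry time. The algorithm computes the endpoint of this chain while opening few cells.

**Drafts and blocks.** Put $\alpha=e^{2h_{j+1}}$. Write the flow from the entry of $I$ to its overshoot time as

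$$\Phi_I(u)=\alpha u+\Delta_I(u).$$

Appendix D computes a *draft* $\widehat\Phi_I(u)=\alpha u+\widehat\Delta_I(u)$ from a Taylor polynomial of degree $k_j=O((j+1)\ell)$. It also defines a *tilt test* and a *probe test* at $u$. The draft and both tests use $O(k_j)$ queries.

Let $\mathcal K_I$ apply the kick of $I$, followed by the kicks of all ancestors that end with $I$. Thus $\mathcal K_I$ turns the output of the children of $I$ into the entry of the next cell.

At depths $j<j_*=\lceil2\log_2n\rceil$, group the cells chronologically into *blocks* of $m$. At greater depths, each cell is a block. We index the cells of a block by $i=0,1,\dots$.

**Algorithm 1: ATTEMPT on a block of depth $j$ with entry $a$.**

1. Evaluate the degree-$k_j$ Taylor approximation of the flow from $a$ at the entry time of each cell. Call the results $a_i^0$.
2. For $q=0,\dots,k_j-1$, compute all $\widehat\Delta_i(a_i^q)$ in parallel. Then, without queries, set
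$$a_0^{q+1}=a,\qquad a_{i+1}^{q+1}=\mathcal K_i\big(\alpha a_i^{q+1}+\widehat\Delta_i(a_i^q)\big).$$
3. Put $u_i=a_i^{k_j}$. Check the following for all cells in parallel:
   - both tests pass at $u_i$;
   - $\mathcal Q_i$ is constant on the ball of radius $n\sigma_{j+1}$ about $\beta_j\widehat\Phi_i(u_i)$;
   - $\mathcal K_i(\widehat\Phi_i(u_i))=u_{i+1}$, unless $i$ is the last cell.
4. If every check holds, return $\mathcal K_i(\widehat\Phi_i(u_i))$ for the last cell. Otherwise report failure.

An attempt takes $O(k_j^2)$ rounds, each with at most one query per cell.

**Algorithm 2: the scheduler.** Process the $T$ blocks of depth zero in order. To process a block, run ATTEMPT. If it fails, process in order the blocks of the next depth that refine it. Abort with an arbitrary output if a leaf is reached.

Each rounding map is drawn once, when first needed, and is reused by all later attempts.

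### 2.2 WHY THE ALGORITHM WORKS

**Correctness.** Outside an event of exponentially small probability, passing both tests places the true input of the kick in the checked ball. The rounded draft then equals the ideal state. Step 3 propagates this equality through the block, however the guesses were obtained.

**Cost.** An attempt of depth $j<j_*$ is likely to succeed when the rescaled posterior covariance has Frobenius norm about $2^j\sqrt n$ or less near its entry. The square of that norm averages $O(n)$ over time. Hence only an $O(4^{-j})$ fraction of these blocks fail.

**Proposition 2.3 (Scheduler).** *Start the scheduler from an exact sample of $P_{r_0}$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le e^{-7L}$ on which every successful attempt returns the ideal state. If $\mathsf N_j$ counts the blocks reached at depth $j$, then*

$$\mathbb E[\mathsf N_j1_{\mathcal E}]=O(T2^{-j/2}),\qquad \mathbb P(\mathcal E\text{ and abort})\le e^{-7L}.$$

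*From any starting point, there are at most $e^{2L}$ attempts.*

**Initialization.** A Gaussian start accurate to $\varepsilon$ would add about $\log(1/\varepsilon)$ noise scales. We avoid them by writing $P_{r_0}$ as a Gaussian plus a remainder of small mass.

**Proposition 2.4 (Initialization).** *There is a universal $C_3\ge1$ such that, for $r_0\le n^{-C_3}/(1+M_2)$, one can sample $P_{r_0}$ to total-variation error $e^{-4n}$ with $O(1)$ expected queries. With a metered oracle, the expected number of bits is also $O(1)$.*

The propositions are proved in Appendices F and G.

### 2.3 PROOF OF THE MAIN THEOREM

*Proof.* Initialize by Proposition 2.4, one query per round, and run the scheduler. It ends at a time $r_T\in[1,2]$ with a state $u$. Output

$$X_{\rm out}=u/r_T+\sqrt{1-r_T^{-2}}\,G.$$

If $u$ is replaced by the ideal endpoint, this has law $\pi_1$. Couple the initialization with an exact one. By Proposition 2.3, the two endpoints differ with probability at most $e^{-4n}+2e^{-7L}\le\varepsilon$.

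Runs on which the initializations agree and $\mathcal E$ holds contribute expected depth

$$\sum_jO\big(T2^{-j/2}(j+1)^2\ell^2\big)=O(T\ell^2).$$

The other runs have probability at most $2e^{-4L}$ and take at most $e^{2L}n^3$ scheduler rounds, so they contribute $O(1)$. Thus $\mathbb E[\mathsf D]=O(\sqrt n\,\ell^4J)$. Finally, $\mathsf Q\le m\mathsf D$ and $m\le2\sqrt L/\ell$. □

## 3 RELATED WORK

**Parallel diffusion sampling.** Shih et al. (2023) parallelize diffusion steps by Picard iteration. Anari et al. (2026) reach square-root depth by proposing a whole block and splitting it after a rejection. Anonymous (2027) combines their scheduler with the first-order rejection sampler of Chen et al. (2026a), and proves the theorem improved here. We borrow the block-and-split pattern and the Picard update. Our acceptance rule checks equality with a fixed random chain and uses no likelihood ratios.

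**Square-root query complexity.** Chen et al. (2026b) and Wang and Zhang (2026) established the $\sqrt n$ query rate. Both predict the probability flow by polynomials, as did Gatmiry et al. (2026). Both also choose step sizes from random estimates of the Frobenius norm of the posterior covariance. These ideas are central here, and Proposition B.1 is a version of the analyticity estimate of Chen et al. (2026b), which we prove in the form we need. Their samplers tolerate mean-square score error and have deterministic query caps; ours makes neither claim. We use the theorem of Chen et al. (2026b) only in the rare branch of the initialization.

**Table 1.** Stated bounds for $\lambda=\log(1/\varepsilon)\le n$, omitting logarithms of $n$ and $M_2^2/\delta$.

| Result | Queries | Rounds |
|---|---|---|
| Chen et al. (2026a) | $n\lambda^3$ | sequential |
| Anonymous (2027), Corollary I.3 | $n\lambda^2$ | $\sqrt n\,\lambda$ |
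| Wang and Zhang (2026), support in a cube | $\sqrt n\,\lambda^{39}$ | sequential |
| Chen et al. (2026b) | $\sqrt n\,\lambda^6$ | sequential |
| This work | $\sqrt{n\lambda}$ | $\sqrt n$ |

**Lower bounds.** With inverse-polynomial mean-square score error, Xun and Price (2026) prove that $\widetilde\Omega(\sqrt n)$ queries are needed. In the same setting, Kou and Wang (2026) prove that $\widetilde\Omega(n^{1/3})$ rounds are needed for near-isotropic targets. These bounds concern constant output accuracy. Theorem 2.2(b) concerns growth with the accuracy.

**Classical tools.** The rounding map is Wilson's (2000) layered multishift coupler. The probe is the Gaussian form of Hutchinson's (1989) trace estimator. Lemma B.2 uses the Gaussian change of variables associated with Ramer (1974). Splitting off a minorizing component, as in Appendix G, is a standard device (Nummelin, 1978).

## 4 LIMITATIONS AND CONCLUSION

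Costs are expectations, and arithmetic between queries is exact and free. In particular, the query-free scan in Algorithm 1 is sequential. The oracle must be exact or pointwise accurate on request, so the theorem does not cover learned scores with a fixed error. For $\varepsilon<e^{-n}$, the depth bound grows like $\sqrt{\log(1/\varepsilon)}$.

The lower bound counts bits and does not apply to the exact oracle. It matches the upper bound, up to logarithms, when $\lambda\asymp n$. We have not shown that $\sqrt{n\lambda}$ is optimal at intermediate accuracies.

Within this model, about $\sqrt{\log(1/\varepsilon)}$ simultaneous queries suffice to keep the depth at $\widetilde O(\sqrt n)$, down to exponentially small error.

## REFERENCES

N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong. Parallel sampling via autospeculation. *STOC*, 2026.

Anonymous. High-accuracy parallel diffusion sampling: Near-linear queries and square-root depth. Submission to *ICLR*, 2027.

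J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. *ICML*, 2026a.

F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026b.

K. Gatmiry, S. Chen, and A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.

M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics: Simulation and Computation*, 18, 1989.

Y. Kou and Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.

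E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 43, 1978.

R. Ramer. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 15, 1974.

A. Shih, S. Belkhale, S. Ermon, D. Sadigh, and N. Anari. Parallel sampling of diffusion models. *NeurIPS*, 2023.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62, 1967.

S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

D. B. Wilson. Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). *Fields Institute Communications*, 26, 2000.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A PRELIMINARIES

The letters $C,c$ denote universal constants that do not depend on the large constant $A$ of Appendix C. We fix $A$ after them, and $N_0$ last. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^n$.

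For a probability measure $\mu$, let

$$\|Y\|_{\psi,\mu}=\inf\{\tau>0:\mathbb E_\mu e^{|Y|/\tau}\le2\}.$$

Centering at most doubles this norm. By Jensen's inequality, $\mathbb E e^{|Y|}\le2^p$ with $p\ge1$ implies $\|Y\|_\psi\le p$.

### A.1 The flow and its local coordinates

The posterior at $(r,u)$ reweights $\pi$ by a decreasing function of $|u-rx|^2$. It therefore lowers the mean of that quantity, which gives

$$r|F(r,u)|\le2|u|+rM_2.\tag{1}$$

The field $F$ is smooth, and $\partial_rP_r+\nabla\cdot(P_rF)=0$. By (1), its flow is global on $r>0$ and transports $P_r$. Since $\nabla_uF$ is $r$ times a covariance matrix, the backward flow is 1-Lipschitz.

To work near a state $a$ at time $r$, replace $x_\star$ by $rx_\star$. This leaves states unchanged and makes the current time 1. Let $\mu_a$ be the posterior of $x$ at $(1,a)$. Put $z=x-a$, with mean $\bar z$ and covariance $\Sigma$ under $\mu_a$. Define

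$$\Lambda(a)=\max\big\{\sqrt n,\ \big\||z|^2-n\big\|_{\psi,\mu_a}\big\},\qquad \|w\|_a=\|\langle w,z-\bar z\rangle\|_{\psi,\mu_a}.$$

Write a state at time $1+s$ as $(1+s)a+w$. Its posterior is $\nu_{s,w}=e^\phi\mu_a/\mathbb E_{\mu_a}e^\phi$, where

$$\phi=(1+s)\langle w,z-\bar z\rangle-(s+s^2/2)(|z|^2-n).$$

The flow from $a$ becomes

$$\dot w=V(s,w),\quad w(0)=0,\qquad V(s,w)=\int z\,d\nu_{s,w}=F(1+s,(1+s)a+w)-a .$$

One query evaluates $V$ at a real point. For small complex $s$ and any complex $w$, these formulas are holomorphic wherever $\mathbb Ee^\phi\ne0$.

### A.2 Three posterior estimates

**Lemma A.1 (Thin shell).** *There is a universal $C_0\ge1$ such that, for $1\le\tau\le n$ and $a\sim P_r$, we have $\Lambda(a)\le C_0\sqrt{n\tau}$ with probability at least $1-e^{-10\tau}$.*

*Proof.* Unconditionally, $z$ is standard Gaussian. For $\theta=\frac14\sqrt{\tau/n}$, the chi-square moment generating function gives $\mathbb Ee^{\theta||z|^2-n|}\le2e^{\tau/8}$. By Markov's inequality, the posterior expectation is at most $2e^{11\tau}$ with the stated probability. The norm is then at most $C\tau/\theta$. □

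Let $\mathsf e(r)=\mathbb E_{a\sim P_r}\|\Sigma\|_F^2$ and $\mathcal I=\mathrm{Var}_{\mu_a}(\langle\bar z,z\rangle-|z|^2)$, in the local coordinates at time $r$.

**Lemma A.2 (Energy).** *We have*

$$\int_{r_1}^{r_2}\mathsf e(r)\frac{dr}r\le n\Big(1+\log\frac{r_2}{r_1}\Big),\qquad \mathbb E_{P_r}\mathcal I\le8n+2\mathsf e(r).$$

*Proof.* Let $v(t)\le n/t$ be the minimum mean-square error at precision $t$. The localization identity says that $-v'(t)$ is the expected squared Frobenius norm of the unscaled posterior covariance (see Benton et al., 2024). The integral is thus $-\frac12\int_{r_1^2}^{r_2^2}tv'(t)\,dt$. Integration by parts gives the first bound.

For the second, use the Gaussian identity

$$\mathbb E(\langle\xi(G),G\rangle-\nabla\cdot\xi(G))^2=\mathbb E|\xi|^2+\mathbb E\,\mathrm{tr}[(\nabla\xi)^2]$$

conditionally on $x_\star$, with $\xi(G)=\bar z(x_\star+G)$. Here $z=-G$ and $\nabla\bar z=\Sigma-I$. Both $\xi$ and $\nabla\xi$ are square integrable. Since $\nabla\cdot\bar z$ is a function of $a$,

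$$\mathbb E\,\mathrm{Var}_{\mu_a}\langle\bar z,z\rangle\le n+\mathbb E\|\Sigma-I\|_F^2\le2n+\mathsf e(r).$$

Combine this with $\mathbb E\,\mathrm{Var}_{\mu_a}|z|^2\le2n$. □

**Lemma A.3 (Small tilts).** *Suppose $\Lambda(a)\le C_0n$. Then $\|w\|_a\le C\sqrt n|w|$. The map $V$ is holomorphic on*

$$\mathcal D_a=\{|s|<1/(\ell\Lambda(a)),\ \|w\|_a<1/\ell\},$$

*which contains $\mathcal D_0=\{|s|<n^{-2},\ |w|<n^{-1}\}$. On $\mathcal D_a$, with $\nu=\nu_{s,w}$,*

$$\|\phi\|_\psi\le4/\ell,\qquad |\nu|\le2e^{|\phi|}\mu_a,\qquad \int(z-\bar z)(z-\bar z)^\top d|\nu|\preceq C(\Sigma+I),\tag{2}$$

$$\begin{gathered}|V|\le C\sqrt n,\qquad |V-\bar z|^2+\|\nabla_wV\|_{\rm op}\le C(1+\|\Sigma\|_{\rm op}),\\ \|\nabla_wV\|_F\le C(\sqrt n+\|\Sigma\|_F).\end{gathered}\tag{3}$$

*Proof.* From $|z|\le\sqrt n+\big||z|^2-n\big|/\sqrt n$ we get $\||z|\|_\psi\le C\sqrt n$. This proves the first claim and the inclusion.

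The triangle inequality bounds $\|\phi\|_\psi$. Hence $|\mathbb Ee^\phi-1|\le2^{4/\ell}-1\le1/2$, which gives holomorphy and the bound on $|\nu|$. In the last integral of (2), the set $\{|\phi|\le40\}$ contributes at most $C\Sigma$. Its complement has probability at most $2n^{-10}$. By Hölder's inequality, its contribution has trace at most $Cn\cdot n^{-5}$.

Cauchy–Schwarz now bounds $|V-\bar z|$, and hence $|V|$. Finally,

$$\nabla_wV=(1+s)\Big[\int(z-\bar z)(z-\bar z)^\top d\nu-(V-\bar z)(V-\bar z)^\top\Big].$$

The real and imaginary parts of the integral lie between $\pm C(\Sigma+I)$. If a symmetric matrix $H$ lies between $\pm S$, then its operator and Frobenius norms are at most those of $S$, as one sees in an eigenbasis of $H$. This proves (3). □

## B THE ANALYTIC RADIUS OF THE FLOW

Let $K\ge\sqrt n$. Call $a$ *$K$-regular* if $\Lambda(a)\le C_0\sqrt{n\ell}$, $\|\Sigma\|_F\le K$, and the local solution $w$ is holomorphic near the disc $|s|\le\rho_*=c_0/(K\ell^2)$, with

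$$\|w(s)\|_a\le C_1(\ell K|s|+1/n)\tag{4}$$

on that disc. The universal constant $C_1\ge1$ comes from the proof below. We take $c_0=1/(8C_1)$, so the right side of (4) is at most $1/(4\ell)$.

**Proposition B.1 (Regular states).** *If $\log(r_2/r_1)\ge1$, then*

$$\int_{r_1}^{r_2}P_r(a\text{ is not }K\text{-regular})\frac{dr}r\le C\Big(\frac n{K^2}+n^{-10}\Big)\log\frac{r_2}{r_1}.$$

The proof converts Lipschitz dependence on $a$ into a bound on $\|\cdot\|_a$.

**Lemma B.2 (Change of variables).** *Let $\xi$ be a real $C^1$ vector field on a neighborhood of a Borel set $S$. Suppose that on $S$ it is $\frac12$-Lipschitz, with $|\xi|\le1$ and $\|\nabla\xi\|_F\le\frac12$. Then*

$$P_1\{a\in S:\|\xi(a)\|_a>C\ell\}\le Cn^{-20}.$$

*Proof.* The maps $a\mapsto a\pm\xi(a)$ are injective on $S$. With $\varphi$ the standard Gaussian density, the area formula gives, for each $x$,

$$\int_S\varphi(a\pm\xi-x)\,|\det(I\pm\nabla\xi)|\,da\le1.$$

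The logarithmic series gives $\log\det(I\pm\nabla\xi)\ge\pm\nabla\cdot\xi-\frac14$. Put $Y=\langle\xi,z\rangle+\nabla\cdot\xi$. Averaging over $x\sim\pi$ yields $\mathbb E[1_S\,\mathbb E_{\mu_a}e^{\pm Y}]\le e$. By Markov's inequality, $\mathbb E_{\mu_a}e^{|Y|}\le n^{20}$ on $S$, outside a set of measure $Cn^{-20}$. There $\|Y\|_{\psi,\mu_a}\le C\ell$, and centering finishes the proof. □

*Proof of Proposition B.1.* Fix a time and normalize it to 1.

**Step 1: a starting set.** Let $S$ consist of the states with $\Lambda(a)\le C_0\sqrt{n\ell}$, $\|\Sigma\|_F\le K$ and

$$K\int_{1-1/K}^1(\|\Sigma_r\|_F^2+\mathcal I_r)\,dr\le K^2.\tag{5}$$

The integrand is evaluated along the backward trajectory $u_r$ from $a$, in the local coordinates at each time. By Lemmas A.1 and A.2, Markov's inequality and Fubini's theorem, the complement of $S$ obeys the claimed integrated bound.

Differentiating the posterior gives $\ddot w(0)=\mathrm{Cov}(z,\langle\bar z,z\rangle-|z|^2)$. Therefore

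$$\Big|\frac d{dr}F(r,u_r)\Big|\le r^{-2}\|\Sigma_r\|_{\rm op}^{1/2}\mathcal I_r^{1/2}\le4(\|\Sigma_r\|_F^2+\mathcal I_r)^{3/4}.$$

By (5) and Jensen's inequality, $F(1,a)$ is within $4\sqrt K$ of the average velocity $K(a-u_{1-1/K})$. That average is $2K$-Lipschitz in $a$, because the backward flow is 1-Lipschitz. Hence

$$|F(1,a)-F(1,a')|\le2K|a-a'|+8\sqrt K\qquad(a,a'\in S).\tag{6}$$

**Step 2: dependence on the starting point.** For $\rho\le\rho_*$, let $S_\rho$ be the set of $a\in S$ whose solution is holomorphic near $|s|\le\rho$, with $\|w\|_a\le1/(2\ell)$ on that disc. Fix $|s|\le\rho$. We claim that on $S_\rho$,

$$|w(s;a)|,\quad\|\nabla_aw(s;a)\|_F,\quad\mathrm{Lip}\,w(s;\cdot)\quad\text{are all at most }CK|s|.\tag{7}$$

The first two bounds follow from (3) and the variational equation.

For the third, take $a,a'\in S_\rho$. Let $u,u'$ be their states at complex time $1+s$, let $\nu,\nu'$ be the corresponding posteriors, and put $d=u-u'$. It suffices to show

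$$|F(1+s,u)-F(1+s,u')|\le CK(|d|+|a-a'|).\tag{8}$$

Indeed, Grönwall's inequality along rays then gives $|d(s)-d(0)|\le CK|s||a-a'|$, and $w-w'=d-(1+s)(a-a')$.

If $|d|+|a-a'|\ge c/\sqrt K$, then (8) follows from (3) and (6). Otherwise, put $x_0=F(1,a)$. By (2) and (6), every unit vector $\theta$ satisfies

$$\int|\langle\theta,x-x_0\rangle|^2\,d(|\nu|+|\nu'|)\le CK.\tag{9}$$

We have $\nu'=be^\zeta\nu$ for a scalar $b$, where $\zeta=-(1+s)\langle d,x-x_0\rangle$. Since $|e^\zeta-1|\le|\zeta|(1+|e^\zeta|)$,

$$|\nu'-b\nu|\le|\zeta|(|b||\nu|+|\nu'|).$$

Both measures integrate to one. Integrating this inequality and using (9) gives $|1-b|\le C\sqrt K|d|(1+|b|)$. For small $c$, it follows that $|b|\le2$ and

$$|\nu'-\nu|\le C(\sqrt K|d|+|\zeta|)(|\nu|+|\nu'|).$$

Integrate against $|\langle\theta,x-x_0\rangle|$ and use (9) again. This proves (8).

**Step 3: continuation.** Put $\rho_i=i\rho_*/n^2$ for $0\le i\le n^2$. In each disc $|s|\le\rho_i$, take an $n^{-2}$-net with at most $Cn^4$ points. For each nonzero net point, apply Lemma B.2 on $S_{\rho_i}$ to the real and imaginary parts of $w(s;\cdot)/(2CK|s|)$. These fields are smooth near $S_{\rho_i}$, by smooth dependence of solutions on initial data.

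Outside a set of total measure $Cn^{-14}$, we obtain $\|w(s)\|_a\le C\ell K|s|$ at all net points, for every $i$ with $a\in S_{\rho_i}$. On $\mathcal D_a$ we have $\|V\|_a\le Cn$. The bound therefore extends to (4) on the whole disc.

In particular $\|w\|_a\le1/(4\ell)$ on that disc. The same speed bound shows that the solution continues along every ray to radius $\rho_{i+1}$, with norm below $1/(2\ell)$. Thus $a\in S_{\rho_{i+1}}$. Since $S_0=S$, induction proves that every nonexceptional point of $S$ is $K$-regular. □

## C PARAMETERS AND ROUNDING MAPS

For a large universal constant $A$, set

$$h_0=\frac1{Am\sqrt n\,\ell^2},\qquad \sigma_j=n^{-20(j+1)},\qquad h_{j+1}=\frac{h_j-\log\beta_j}2,$$
$$k_j=\lceil\log_2(1/\sigma_{j+1})\rceil,\qquad K_j=2^j\sqrt n,\qquad j_{\max}=j_*+\lceil L\rceil.$$

Two children followed by a kick advance $\log r$ by exactly $h_j$. Also $h_0\le2^jh_j\le2h_0$, so

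$$mh_jK_j\le\frac2{A\ell^2},\qquad h_jK_j\sqrt L\le\frac2{A\ell}.\tag{10}$$

The leaves below a cell of depth $j$ flow for total logarithmic time at most $2h_j$. No time inside a cell precedes its entry. In the local coordinates at its entry, all times thus lie in $[0,3h_j]$, and the total flow time is at most $3h_j$.

Let $r_{\min}=n^{-C_3}/(1+M_2)$. Draw $\omega$ uniformly from $[0,mh_0]$ and put

$$r_0=r_{\min}e^{-\omega},\qquad T=\Big\lceil\frac{\log(1/r_{\min})}{mh_0}\Big\rceil+1,\qquad r_T=r_0e^{Tmh_0}.$$

Statements about the law of an entry are conditional on $\omega$. For each fixed $C$, we have $Jn^C\le e^L$ once $N_0$ is large. Consequently, the number of cells is at most $Tm2^{j_{\max}+1}\le e^{2L}$.

To define a rounding map $\mathcal Q$ at scale $\sigma$, draw for each coordinate $l$ an independent *radius* $R_l\sim\chi_3$ and *offset* $\vartheta_l\sim\mathrm{Unif}[0,1]$. Round coordinate $l$ to the nearest point of $2\sigma R_l(\mathbb Z+\vartheta_l)$.

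**Lemma C.1 (Rounding).**

*(a) For fixed $u$, $\mathcal Q(u)\sim\mathcal N(u,\sigma^2I)$. For all $u$, $|\mathcal Q(u)-u|\le\sigma|R|$.*

*(b) The map is nonconstant on a fixed ball of radius $\eta$ with probability at most $n\eta/\sigma$.*

*(c) Given the radii, $\mathbb E|\mathcal Q(u)_l-\mathcal Q(u')_l|=|u_l-u'_l|$. A nonzero difference has size at least $2\sigma R_l$.*

*Proof.* Given $R_l$, the rounding error is uniform on $[-\sigma R_l,\sigma R_l]$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. Averaging over $R_l$ therefore gives (a).

An interval of length $2\eta$ contains a breakpoint with probability at most $\mathbb E[\eta/(\sigma R_l)]\le\eta/\sigma$. This gives (b).

Given the radii, rounding is monotone and unbiased, which gives (c). □

## D DRAFTS AND THE ONE-PROBE CERTIFICATE

Fix a nonleaf cell of depth $j$ and a state $a$ at its entry time. Write $h=h_j$ and $k=k_j$. Let $w(s)=\sum_{i\ge1}w_is^i$ be the local solution.

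### D.1 Computing the draft and the tests

**Lemma D.1 (Taylor coefficients).** *If $\Lambda(a)\le C_0n$, then $k$ sequential queries give vectors with $|\widehat w_i-w_i|\le2^{-k}$ for all $i\le k$. It suffices to evaluate $V$ with error $\exp(-Ck^2\log(kn))$.*

*Proof.* Take $k$ Euler steps, $y_0=0$ and $y_{q+1}=y_q+\eta V(q\eta,y_q)$. Let

$$D_i(\eta)=\sum_{q=0}^i(-1)^{i-q}\binom iq y_q .$$

For complex $|\eta|<\eta_0=1/(kn^2)$, the iterates stay in $\mathcal D_0$, where $|V|\le n$. Thus $D_i$ is holomorphic there and bounded by $2^i$.

An Euler step acts on holomorphic functions of $(s,w)$ as $1+\eta(\partial_s+V\cdot\nabla_w)+O(\eta^2)$. It follows that $D_i(\eta)=i!\,w_i\eta^i+O(\eta^{i+1})$. Cauchy's estimate gives

$$|D_i(\eta)/\eta^i-i!\,w_i|\le(2/\eta_0)^{i+1}\eta\qquad(0<\eta\le\eta_0/2).$$

Choose $\eta=(\eta_0/4)^{k+1}$ and $\widehat w_i=D_i(\eta)/(i!\,\eta^i)$. The error is at most $2^{-k-1}$.

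The field is $Cn$-Lipschitz on $\mathcal D_0$. An evaluation error $\tau$ thus moves each iterate by at most $2k\eta\tau$, and each $\widehat w_i$ by at most $2^{k+1}k\tau\eta^{-k}$. The stated accuracy makes this at most $2^{-k-1}$. □

The draft is $\widehat\Delta(a)=\sum_{i\le k}\widehat w_i(\alpha-1)^i$. Each cell also has an independent probe $g\sim\mathcal N(0,I)$. The tests are as follows.

**Tilt test.** For every $i\le k$, the vector $v_i=20\ell(12h)^i\widehat w_i$ satisfies

$$|v_i|\le1,\qquad\langle v_i,V(0,v_i)-V(0,-v_i)\rangle\le1.$$

**Probe test.** The probe satisfies

$$|g|\le n,\qquad|\Sigma g|\le\frac1{h\sqrt L},\qquad n-|\bar z|^2-\langle g,\Sigma g\rangle\le\frac1h .$$

Here $\bar z=V(0,0)$, and $\Sigma g$ is computed as $n^{10}(V(0,n^{-10}g)-\bar z)$. If $\Lambda(a)\le C_0n$ and $|g|\le n$, Cauchy's estimate on $\mathcal D_0$ bounds the error of this difference by $Cn^{-5}$. With the evaluation accuracy of Lemma D.1, every tested quantity is then computed to within $1/10$. All arguments below allow this margin.

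### D.2 What the tests certify

**Lemma D.2 (One probe).** *Suppose $\Lambda(a)\le C_0\sqrt{nL}$.*

*(a) If $\|\Sigma\|_{\rm op}>30/h$, the probe test passes with probability at most $3e^{-10L}$.*

*(b) If $\|\Sigma\|_F\le\ell^{1/4}K_j$, it fails with probability at most $n^{-8}$.*

*Proof.* By (10),

$$\big|\mathrm{tr}\,\Sigma-(n-|\bar z|^2)\big|\le\Lambda(a)\le\frac1{4h}.\tag{11}$$

Diagonalize $\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Then

$$\lambda_1=\lambda_1g_1^2+(\mathrm{tr}\,\Sigma-\langle g,\Sigma g\rangle)+\sum_{i\ge2}\lambda_i(g_i^2-1).\tag{12}$$

For $\theta\ge0$,

$$\mathbb Ee^{\theta(g_i^2-1)-\theta^2g_i^2}=e^{-\theta}(1-2\theta+2\theta^2)^{-1/2}\le1.$$

Take $\theta=hL\lambda_i$, multiply over $i\ge2$, and apply Markov's inequality. Together with the Gaussian tail bound, this shows that outside probability $3e^{-10L}$,

$$\sum_{i\ge2}\lambda_i(g_i^2-1)\le hL|\Sigma g|^2+\frac{10}h,\qquad|g_1|\le\sqrt{20L}.$$

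Suppose the test also passes. Since $\lambda_1g_1^2\le|g_1||\Sigma g|$, the three terms in (12) are at most $9/h$, $3/h$ and $14/h$. This proves (a).

For (b), the chi-square bounds of Laurent and Massart (2000, Lemma 1) give

$$|\Sigma g|^2\le(1+2\sqrt\tau+2\tau)\|\Sigma\|_F^2,\qquad\langle g,\Sigma g\rangle\ge\mathrm{tr}\,\Sigma-2\sqrt\tau\|\Sigma\|_F,$$

each outside probability $e^{-\tau}$. Take $\tau=10\ell$ and use (10) and (11). The event $|g|>n$ has probability below $n^{-10}$. □

Call $a$ *safe* if $\Lambda(a)\le C_0\sqrt{nL}$, $\|\Sigma\|_{\rm op}\le30/h$, and the tilt test passes.

**Lemma D.3 (Tracking).** *If $a$ is safe, then $|\widehat\Phi(a)-\Phi(a)|\le n\sigma_{j+1}$. If also every descendant of the cell has $|R|\le10\sqrt n$, then the output of its children, started from $a$, is within $n\sigma_{j+1}$ of $\widehat\Phi(a)$.*

*Proof.* The function $\Psi(\tau)=\log\mathbb Ee^{\tau\langle v_i,z-\bar z\rangle}$ is convex, with $\Psi(0)=\Psi'(0)=0$. The tilt test gives $\Psi'(1)-\Psi'(-1)\le2$. Hence $\Psi(\pm1)\le2$ and $\|v_i\|_a\le4$.

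Let $p(s)=\sum_{i\le k}w_is^i$. Summing geometric series and using Lemma D.1, we find on $|s|\le6h$ that

$$\|p\|_a\le1/(4\ell),\qquad|p|\le1,\qquad|p'|\le1/h.$$

By (10), the tube $\{|s|\le6h,\ |w-p(s)|\le1/n\}$ lies in $\mathcal D_a$. There $V$ is $C/h$-Lipschitz in $w$.

The defect $p'(s)-V(s,p(s))$ is holomorphic, is bounded by $C/h$, and vanishes to order $k$ at zero. By the Schwarz lemma it is at most $C2^{-k}/h$ on $[0,3h]$. Grönwall's inequality keeps the flow within $C2^{-k}$ of $p$. Since $2^{-k}\le\sigma_{j+1}$, the first claim follows.

A kick of depth $i>j$ multiplies both $1+s$ and $w$ by $\beta_i$, and then moves $w$ by at most $10\sqrt n\,\sigma_i$. It increases $|w-p(s)|$ by at most

$$10\sqrt n\,\sigma_i+C\sigma_i^2/h\le C\sqrt n\,\sigma_i.$$

There are at most $2^{i-j}$ such kicks. The total flow time is at most $3h$, so the flow amplifies their sum by a constant factor. The deviation therefore stays below $C\sqrt n\,\sigma_{j+1}$. In particular the path never leaves the tube, and the second claim follows. □

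**Lemma D.4 (Passing the tests).** *Suppose $\Lambda(a)\le C_0n$.*

*(a) If $w$ is holomorphic near $|s|\le12h$, with $|w|$ and $\|w\|_a$ at most $1/(400\ell)$ there, then the tilt test passes.*

*(b) If $j\ge j_*$ and $|g|\le10\sqrt n$, then both tests pass.*

*Proof.* For (a), Cauchy's estimate and Lemma D.1 bound both $|v_i|$ and $\|v_i\|_a$ by $1/16$. Let $Y=\pm\langle v_i,z-\bar z\rangle$. Since $\mathbb Ee^Y\ge1$,

$$\frac{\mathbb E[Ye^Y]}{\mathbb Ee^Y}\le\mathbb Ee^{2|Y|}-1\le2^{1/8}-1<\frac1{10}.$$

The tested quantity is the sum of these two ratios.

For (b), we have $h\le n^{-5/2}$. The solution stays in $\mathcal D_0$ on $|s|\le12h$, with $|w|\le C\sqrt n\,h$, so (a) applies. Also $|\Sigma g|\le Cn^{3/2}$, while $1/(h\sqrt L)\ge n^2$. The last quantity in the probe test is at most $n$. □

## E EXACT PARALLEL SWEEPS

Fix a block of depth $j<j_*$ with ideal entry $a$. Write $h,K,k$ for $h_j,K_j,k_j$.

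**Proposition E.1 (Block success).** *Given $\omega$, the probability that $a$ is $K$-regular and ATTEMPT from $a$ fails is at most $n^{-6}$.*

Let $\bar a_i$ be the image of $a$ under the flow to the entry time of cell $i$.

**Lemma E.2 (A safe tube).** *Let $a$ be $K$-regular. On the complex ball $|u-\bar a_i|\le n^{-2}$, the map $\Delta_i$ is holomorphic with $\|\nabla\Delta_i\|_F\le CKh$. Every real point of this ball is safe for cell $i$, and its covariance has Frobenius norm at most $CK$.*

*Proof.* The entry time is $1+s_0$ with $0\le s_0\le3mh$. Here we use that the ancestors' kicks after any one cell move time by at most $2\sigma_0^2<h$.

By (3), (4) and (10), both $|w|$ and $\|w\|_a$ are at most $C/(A\ell)$ on $|s|\le20mh$. Let $\widetilde w$ be the solution through $w_0=u-(1+s_0)a$ at time $s_0$. By (3) and Grönwall's inequality, it stays within $2n^{-2}$ of $w$ on $|s-s_0|\le15h$, inside $\mathcal D_a$. The variational equation gives the Jacobian bound.

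For real $u$, the posterior is $\nu=\nu_{s_0,w_0}$. By (2), its density with respect to $\mu_a$ has second moment at most 8. Cauchy–Schwarz gives $\|\cdot\|_{\psi,\nu}\le4\|\cdot\|_{\psi,\mu_a}$.

The local noise variable at $u$ is $z'=(1+s_0)z-w_0$. Since $ns_0\le\sqrt n$ and $|w_0|\le1$, expanding $|z'|^2$ gives

$$\Lambda(u)\le C\sqrt{n\ell}\le C_0\sqrt{nL}.$$

We also get $\|\cdot\|_u\le C\|\cdot\|_a$. The covariance bound follows from (2), and $CK\le30/h$ by (10).

The local solution at $u$ is $\widetilde w(s)-(1+s')w_0$, where $1+s=(1+s_0)(1+s')$. On $|s'|\le12h$, both of its norms are at most $C/(A\ell)$. For large $A$, Lemma D.4(a) shows that the tilt test passes. □

*Proof of Proposition E.1.* Condition on a regular $a$ and on the radii of all rounding maps applied during the block. Outside probability $2n^{-7}$, all these maps have $|R|\le10\sqrt n$, and every radius of the block's own $m$ maps is at least $n^{-3}$. This uses $\mathbb P(|R|>10\sqrt n)\le e^{-10n}$ and $\mathbb P(R_l\le\tau)\le\tau^3$. Assume these bounds. The offsets remain independent and uniform.

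**Step 1: all states stay in the tube.** Let $a_i$ be the ideal entries. While the states are in the tube, Lemmas D.3 and E.2 give

$$a_{i+1}=\mathcal K_i(\alpha a_i+\Delta_i(a_i)+\eta_i),\qquad a_{i+1}^{q+1}=\mathcal K_i(\alpha a_i^{q+1}+\Delta_i(a_i^q)+\eta_i^q),\tag{13}$$

with $|\eta_i|\le2n\sigma_{j+1}$ and $|\eta_i^q|\le n\sigma_{j+1}$.

The map $\mathcal K_i$ differs by at most $C\sqrt n\,\sigma_0$ from multiplication by a number $\beta\in[1-2\sigma_0^2,1]$. Also

$$\beta\Phi_i(\bar a_i)-\bar a_{i+1}=\beta w(s)-w(s'),\qquad 1+s'=\beta(1+s),$$

where $1+s$ is the overshoot time. This vector has norm at most $C\sqrt n\,\sigma_0^2$. Hence $d_i^q=|a_i^q-\bar a_i|$ satisfies

$$d_{i+1}^{q+1}\le\alpha d_i^{q+1}+CKh\,d_i^q+Cn\sigma_0,\qquad d_0^{q+1}=0.$$

By (10), $\alpha^m\le2$ and $CKhm\le1/4$. Therefore

$$\max_id_i^{q+1}\le\tfrac12\max_id_i^q+Cmn\sigma_0.$$

Cauchy's estimate on $|s|\le20mh$ and Lemma D.1 give $d_i^0\le C2^{-k}$. By induction, every guess is within $n^{-10}$ of $\bar a_i$. The ideal entries obey the same recursion without the index $q$, and so satisfy the same bound.

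**Step 2: contraction in mean.** For a random vector $X$, define

$$[\![X]\!]=\Big(\sum_l(\mathbb E|X_l|)^2\Big)^{1/2}.$$

This norm satisfies $[\![X]\!]\le\mathbb E|X|\le\sum_l\mathbb E|X_l|\le\sqrt n\,[\![X]\!]$. For a deterministic matrix $H$, Cauchy–Schwarz in each row gives $[\![HX]\!]\le\|H\|_F[\![X]\!]$.

Put $X_i^q=a_i^q-a_i$, and let $\Xi_i^{q+1}$ be the corresponding difference of the arguments of $\mathcal K_i$ in (13). Both arguments depend only on offsets of maps that precede $\mathcal K_i$ in the chain. Applying Lemma C.1(c) to each kick in $\mathcal K_i$ gives

$$[\![X_{i+1}^{q+1}]\!]\le[\![\Xi_i^{q+1}]\!].$$

The matrix $H_i=\nabla\Delta_i(\bar a_i)$ is deterministic under our conditioning. By Step 1 and Cauchy's estimate on the ball of Lemma E.2,

$$|\Delta_i(a_i^q)-\Delta_i(a_i)-H_iX_i^q|\le CKh\,n^{-8}|X_i^q|.$$

It follows that

$$[\![\Xi_i^{q+1}]\!]\le\alpha[\![X_i^{q+1}]\!]+CKh[\![X_i^q]\!]+3n\sigma_{j+1}.$$

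Solving this recursion as in Step 1 gives

$$[\![\Xi_i^k]\!]\le2^{-k}+Cmn\sigma_{j+1}\le n^2\sigma_{j+1}.$$

**Step 3: exact agreement.** Unequal outputs of a cell's own rounding map differ by at least $\sigma_jn^{-3}$ in some coordinate. By Lemma C.1(c) and Markov's inequality, the probability that any final guess differs from the ideal entry is at most

$$m\cdot\frac{\sqrt n\,n^2\sigma_{j+1}}{\sigma_jn^{-3}}\le n^{-14}.$$

It remains to examine the checks at the ideal entries. These entries are safe, so the tilt tests pass. Now remove the conditioning on radii. Each ideal entry is independent of its cell's probe and rounding map. By Lemmas D.2(b) and C.1(b), probe tests and constancy checks add failure probability at most $m(n^{-8}+n^{-18})$. When they pass, Lemma D.3 gives the remaining equalities. The total failure probability is at most $n^{-6}$. □

## F THE SCHEDULER

*Proof of Proposition 2.3.* Let $\mathcal E$ be the event that every nonleaf cell $I$ has the following properties:

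- $\Lambda(a_I)\le C_0\sqrt{nL}$ and $|a_I|\le e^{6L+J}$;
- its radius vector and its probe have norm at most $10\sqrt n$;
- if its probe test passes at $a_I$, then $\|\Sigma\|_{\rm op}\le30/h_j$, where $j$ is its depth.

Each cell violates this with probability at most $Ce^{-10L}$. This follows from Lemmas A.1 and D.2(a), Gaussian concentration, and $\mathbb E|a_I|^2\le Ce^J$. There are at most $e^{2L}$ cells, so $\mathbb P(\mathcal E^c)\le e^{-7L}$. Each block is attempted at most once, which gives the deterministic count.

**Correctness.** On $\mathcal E$, consider a successful attempt from an ideal entry. Its first cell is safe. By Lemma D.3 and the constancy check, $\mathcal K_0(\widehat\Phi_0(u_0))$ is the next ideal entry. The equality check identifies this with $u_1$. Induction through the block, and then over the run, shows that every attempt starts from an ideal state and every success returns one.

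**Depths up to $j_*$.** Fix $j<j_*$ and one of the $2^j$ block positions inside a block of depth zero. As $\omega$ and the block of depth zero vary, the logarithmic entry time at this position covers an interval of length $Tmh_0\ge1$ uniformly. By Propositions B.1 and E.1, the expected number of depth-$j$ blocks that would fail from their ideal entries is at most

$$CT2^j(4^{-j}+n^{-6})\le CT2^{-j}.$$

A failure creates two blocks, or $2m$ when $j+1=j_*$. Since $m\le2^{j_*/2}$, the required bound holds for all $j\le j_*$.

**Greater depths.** On $\mathcal E$, Lemma D.4(b) shows that an attempt at depth $j_*$ or more can fail only its constancy check. To reach a given cell of depth $j>j_*$, its $j-j_*$ ancestors at depths $j_*,\dots,j-1$ must all fail that check.

The rounding maps of these ancestors are applied after all of their ideal entries have been determined. Conditional on those entries, the failures are therefore independent. Each has probability at most $n^2\sigma_{i+1}/\sigma_i=n^{-18}$, by Lemma C.1(b). Hence

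$$\mathbb E[\mathsf N_j1_{\mathcal E}]\le Tm2^jn^{-18(j-j_*)}\le T2^{-j/2}.$$

At $j=j_{\max}$, the middle expression is at most $e^{2L}n^{-18L}\le e^{-7L}$. This bounds the abort probability. □

## G INITIALIZATION

We use Theorem 1.1 of Chen et al. (2026b), with trade-off parameter 1, smoothing $3/4$ and accuracy $e^{-5n}$. In that case it states the following.

> Let $\rho$ be a law on $\mathbb R^n$ with second moment at most $n$, and let $s_\tau$ be the score of $\rho_\tau=\rho*\mathcal N(0,\tau I)$. Suppose estimates satisfy $\tau\,\mathbb E_{\rho_\tau}|\widehat s_\tau-s_\tau|^2\le\eta^2$ for all $\tau\ge3/4$. Then $O(n^7)$ evaluations of the estimates suffice to sample $\rho_{3/4}$ with total-variation error $e^{-5n}+O(n^3\eta)$.

*Proof of Proposition 2.4.* Normalize $r_0$ to 1, so that $\mathbb E|x_\star|^2\le\kappa=n^{-2C_3}$. Let $\gamma=\mathcal N(0,I)$.

**Splitting.** By Jensen's inequality and the zero mean, for $r\le2$,

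$$W_r(u):=\frac{dP_r}{d\gamma}(u)=\int e^{r\langle u,x\rangle-r^2|x|^2/2}\,\pi(dx)\ge1-2\kappa.$$

Put $b=1-3\kappa$. Then $W_r-b\ge\kappa$, and $P'_r=(P_r-b\gamma)/(3\kappa)$ is a probability measure with second moment at most $n+4/3$. With probability $b$, output a Gaussian. Otherwise sample $P'_1$ as follows.

Kicks preserve $\gamma$ and carry $P_2$ to $P_r$. They therefore carry $P'_2$ to $P'_r$. Let $\rho$ be the law of $U/2$ for $U\sim P'_2$. Dividing a sample of $P'_r$ by $r$ gives $\rho_\tau$ with $\tau=r^{-2}-1/4$. In particular $P'_1=\rho_{3/4}$.

It thus suffices to approximate, for every $r\le1$, the score

$$S_r(u)=-u+rF(r,u)\frac{W_r(u)}{W_r(u)-b}$$

to error $e^{-9n}$ in $L^2(P'_r)$. We treat three regions.

**Far region.** For $|u|>e^{50n}$, return zero. By Tweedie's formula, $\mathbb E_{P'_r}|S_r|^4\le Cn^2$. The region has mass at most $2ne^{-100n}$. Its squared error is therefore at most $Cn^{3/2}e^{-50n}$.

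**Middle region.** For $n<|u|\le e^{50n}$, return $-u+rF(r,u)$, computed to accuracy $e^{-10n}$. By (1), omitting the last factor costs squared error at most

$$\frac1{3\kappa^2}\int_{|u|>n}(2|u|+1)^2\,d\gamma\le e^{-n^2/4}.$$

**Near region.** For $|u|\le n$, compute $rF$ and $\log W_r$ to accuracy $e^{-20n}$. This determines $S_r$ to accuracy $e^{-10n}$. Use

$$\log W_r(u)=\int_0^1\langle u,rF(r,\tau u)\rangle\,d\tau-\frac12\int_0^{r^2}q(t)\,dt,$$

where

$$q(t)=\nabla\cdot f(t,0)+|f(t,0)|^2=\frac{\int|x|^2e^{-t|x|^2/2}d\pi}{\int e^{-t|x|^2/2}d\pi}.$$

At real $|u|\le n$, the posterior mean of $e^{|rx|}$ is at most $2e^{(n+1)^2/2}$. Hence $\||rx|\|_\psi\le Cn^2$. The map $rF(r,\cdot)$ is therefore holomorphic and bounded by $Cn^2$ within distance $cn^{-2}$ of such points. Gauss quadrature with $O(n)$ nodes on each of $O(n^3)$ equal intervals computes the first integral.

On $\{\mathrm{Re}\,t>0,\ |t|<3\}$, the denominator of $q$ is within $3\kappa/2$ of 1. Thus $q$ is holomorphic and bounded by $2\kappa$ there. Discard $t<e^{-30n}$, and use $O(n)$ Gauss nodes on each of the $O(n)$ remaining dyadic intervals. Each divergence is computed from $n+1$ queries by coordinate differences of step $e^{-Cn}$. The spatial holomorphy just proved bounds their error.

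**Cost.** Every score evaluation takes $O(n^4)$ queries, each needing $O(n)$ bits. The remainder branch thus costs $O(n^{12})$ bits and has error at most $e^{-4n}$. It is taken with probability $3\kappa$, so $C_3=7$ suffices. □

## H PRECISION AND THE LOWER BOUND

*Proof of Theorem 2.2(a).* All query times satisfy $r\le3$. A metered query at state $u$ therefore evaluates $V$ with error $C2^{-b}(1+|u|)$. Appendices D–F use only the accuracy stated in Lemma D.1. At depth $j$, it is enough to request

$$b=O\big(k_j^2\log(k_jn)+\log(1+|u|)\big).$$

Add two safeguards. Abort if a block entry has $|a|>e^{6L+J}$, which never happens on $\mathcal E$. Declare an attempt failed if it would query a state with $|u|>2|a|+3$. This never happens in the attempts shown to succeed in Appendices E and F. Proposition 2.3 therefore still holds.

For an ideal entry $a$ at depth $j$, use

$$\log(1+|a|)\le\tau+e^{-\tau}(1+|a|),\qquad\tau=J+\ell+j.$$

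Summed over all blocks of that depth, the second term has expectation $O(T(2/e)^j)$. The expected number of bits on $\mathcal E$ is thus at most

$$\sum_jO(mk_j^2T)\Big[2^{-j/2}\big(k_j^2\log(k_jn)+J+j\big)+(2/e)^j\Big]=O\big(Tm\ell^2(\ell^3+J)\big).$$

With the safeguards, every run of the scheduler uses at most $e^{2L}Jn^C\le e^{3L}$ bits. Runs outside $\mathcal E$, or with a mismatched initialization, contribute $O(1)$. So does the initialization itself. □

*Proof of Theorem 2.2(b).* Here $n$ is the original dimension. Run the sampler on the point mass at zero, with an oracle that always answers zero. Let $\bar B$ be its expected number of bits, which we may assume finite. With probability at least $1/3$ over its random seed, it uses at most $4\bar B$ bits and outputs a point of norm at most $2\sqrt n$.

Fix such a seed, and let $(t_i,y_i,b_i)$ be its queries. Draw $\theta\sim\mathcal N(0,I_n)$, and let $\pi^\theta$ be uniform on $\{\pm20\theta\}$. Its posterior mean is

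$$f^\theta(t,y)=20\theta\tanh(20\langle\theta,y\rangle).$$

Give $\pi^\theta$ the oracle that answers zero whenever zero is allowed, and answers exactly otherwise.

If $|\theta|\le2\sqrt n$, then $\pi^\theta$ is admissible. The run on $\pi^\theta$ then coincides with the original run, provided that

$$|\langle\theta,y_i\rangle|\le\frac{2^{-b_i}|y_i|}{800\sqrt n}\quad\text{for every }i.$$

Šidák's (1967) inequality states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. For large $n$, these conditions therefore hold with probability at least

$$\prod_i\frac{2^{-b_i}}{1600\sqrt n}\ge n^{-4\bar B}.$$

The annulus $\sqrt n/2\le|\theta|\le2\sqrt n$ has probability at least $1-2e^{-n/4}$. Averaging over seeds, we find a $\theta$ in this annulus for which

$$\mathbb P_{\pi^\theta}(|X_{\rm out}|\le2\sqrt n)\ge\tfrac13\big(n^{-4\bar B}-2e^{-n/4}\big).$$

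Both atoms of $\pi^\theta$ have norm at least $10\sqrt n$. The smoothed target therefore gives this ball mass at most $e^{-32n}$. Accuracy forces

$$n^{-4\bar B}\le2e^{-n/4}+3\varepsilon+3e^{-32n}\le6\varepsilon^{1/4}.$$

Taking logarithms gives the claim, since $4\log6<8$. □
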